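# Cutoff Averaging with One Application of Markov's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Dekel's risk bound for *cutoff averaging*, an online-to-batch conversion. The difficulty in this bound is that the best parameter for Chernoff's method depends on the data. We remove the difficulty by differentiating with respect to that parameter. The proof needs no martingale tail theorem, no union bound, no discretization and no Laplace-type estimate. It also lowers the constant in the last term of the bound from 7 to 2, and it extends to all prefixes of the training set at once.

## 1 Introduction

An online learner is judged by the loss it accumulates on a sequence of examples. A batch learner is judged by the expected loss, or *risk*, of its output on a fresh example. An *online-to-batch conversion* turns a guarantee of the first kind into one of the second. The standard conversion averages the online hypotheses [1]. Dekel's *cutoff averaging* [4] counts a hypothesis only after it has remained unchanged for $k$ rounds, and his main theorem [4, Thm. 2] bounds the risk of the resulting average by the losses observed on the counted rounds. Closely related bounds were proved earlier by Zhang [15] and by Cesa-Bianchi and Gentile [2].

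Such bounds compare a sum $L$ of losses in $[0,1]$ with the sum $U$ of their conditional expectations. For each fixed $\lambda\ge0$, the random variable

$$W(\lambda)=\exp\big(\lambda(U-L)-\lambda^2U/2\big)$$

has expectation at most one. This fact is classical. It goes back at least to Freedman [6], and the derivation we use is that of Maurer [10], whose sequential form appears in [3, Lemma A.2] and [9, App. B]. One would like to substitute the maximizer $\lambda=(U-L)/U$, but the maximizer is random.

One way around this obstacle is the *discretization* approach, which takes a union bound over a grid of parameters [13] or over levels of a random sum [2]. Dekel follows [2]. He quotes Freedman's martingale inequality [7], applies it at each integer level of the cumulative variance, bounds the variance by the mean, and solves the resulting quadratic inequality. For fixed thresholds on $L$ and $U$, the optimal tail probabilities were recently determined by Storopoli [14], through a considerably longer analysis.

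Another way is the *mixture* approach of Robbins and Siegmund [12], developed by de la Peña, Klass and Lai [5] and also used in betting arguments [11]. It integrates $W$ against a prior on $\lambda$, and then evaluates the integral or estimates it from below near the peak of $W$. This approach is the closest to ours.

In this paper, we bound the expected maximum of $W$ directly. The function starts at $W(0)=1$, and with $m$ examples its derivative on $[0,1]$ is at most $m(1-\lambda)W(\lambda)$. Its expected maximum on that interval is therefore at most $1+m/2$, which the term $\ln(m/\delta)$ in Dekel's theorem already pays for. Bounding a function by an integral of its derivative is an old device, familiar for instance from Gallagher's proof of the large sieve [8]. Our contribution is to observe that here it replaces the whole discretization or mixture calculation.

Sec. 2 fixes notation. Sec. 3 states the theorem and contains its entire proof. Sec. 4 compares this proof with the alternatives, and the appendix extends the result to prefixes.

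## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$ and let $\mathcal H$ be a convex class of hypotheses. The loss of $h\in\mathcal H$ on an example is written $\ell(h;(\mathbf x,y))$, and its risk is

$$\ell(h;\mathcal D)=\mathbb E_{(X,Y)\sim\mathcal D}\big[\ell(h;(X,Y))\big].$$

The training examples $((X_i,Y_i))_{i=1}^m$ are drawn independently from $\mathcal D$, and $\mathcal F_i$ denotes the $\sigma$-field generated by the first $i$ of them. An online algorithm starts from a default hypothesis $H_0$ and holds an $\mathcal F_i$-measurable hypothesis $H_i\in\mathcal H$ after round $i$. Example $i$ is independent of $\mathcal F_{i-1}$, so

$$\mathbb E\big[\ell(H_{i-1};(X_i,Y_i))\mid\mathcal F_{i-1}\big]=\ell(H_{i-1};\mathcal D).\tag{1}$$

We use the following elementary bounds on the exponential function:

$$1-x\;\le\;e^{-x}\;\le\;1-x+x^2/2\qquad(x\ge0).\tag{2}$$

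## 3 Cutoff Averaging

Fix an integer $k\ge0$, the *cutoff parameter*. Following [4], for $0\le i\le m-1$ set

$$B_i=\begin{cases}1&\text{if } i=0,\text{ or if } i\ge k\text{ and }H_{i-k}=\dots=H_i,\\0&\text{otherwise.}\end{cases}$$

The number of counted rounds is $N=\sum_{i=0}^{m-1}B_i\ge1$, and the output hypothesis is

$$H_k^*=\frac1N\sum_{i=0}^{m-1}B_iH_i .$$

**Theorem 1.** *Suppose that $\ell$ is convex in its first argument and takes values in $[0,C]$, where $C>0$. Let $m\ge2$ and $\delta\in(0,1)$. Put $L_i=B_{i-1}\,\ell(H_{i-1};(X_i,Y_i))$ and $\bar L=\frac1N\sum_{i=1}^mL_i$. Then, with probability at least $1-\delta$,*

$$\ell(H_k^*;\mathcal D)\;<\;\bar L+\sqrt{\frac{2C\ln(\frac m\delta)\,\bar L}{N}}+\frac{2C\ln(\frac m\delta)}{N}.$$

This implies [4, Thm. 2], which assumes $m\ge4$ and has $7C$ in place of $2C$ in the last term. We deduce the theorem from the following tail bound, which we then prove from scratch.

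**Lemma 1.** *Let $L_1,\dots,L_m$ take values in $[0,C]$, where $C>0$, and be adapted to any filtration $(\mathcal F_i)_{i=0}^m$. Put $U_i=\mathbb E[L_i\mid\mathcal F_{i-1}]$, $L=\sum_{i=1}^mL_i$ and $U=\sum_{i=1}^mU_i$. For every $\alpha>0$,*

$$\Pr\Big(U\ge L+\sqrt{2C\alpha L}+2C\alpha\Big)\;\le\;\Big(1+\frac m2\Big)e^{-\alpha}.$$

*Proof of Thm. 1.* This reduction is the one used in [4]. Since $B_{i-1}$ is $\mathcal F_{i-1}$-measurable, Eq. (1) gives $U_i=B_{i-1}\ell(H_{i-1};\mathcal D)$. Jensen's inequality then gives $N\ell(H_k^*;\mathcal D)\le U$. Apply Lemma 1 with $\alpha=\ln(m/\delta)$. Since $1+m/2\le m$, with probability at least $1-\delta$ we have $U<L+\sqrt{2C\alpha L}+2C\alpha$. Substitute $L=N\bar L$ and divide by $N$. $\square$

*Proof of Lemma 1.* By scaling, assume $C=1$. For $\lambda\in[0,1]$, write $g=\lambda-\lambda^2/2$ and

$$W(\lambda)=e^{gU-\lambda L}=\prod_{i=1}^m e^{gU_i-\lambda L_i}.$$

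By Eq. (2) and $L_i^2\le L_i$,

$$\mathbb E\big[e^{-\lambda L_i}\mid\mathcal F_{i-1}\big]\;\le\;1-gU_i\;\le\;e^{-gU_i}.$$

Thus the $i$-th factor of $W(\lambda)$ has conditional mean at most one given $\mathcal F_{i-1}$, and the tower rule gives $\mathbb E\,W(\lambda)\le1$.

Next, $W(0)=1$. Since $U\le m$ and $L\ge0$,

$$W'(\lambda)=\big((1-\lambda)U-L\big)W(\lambda)\;\le\;m(1-\lambda)W(\lambda).$$

The right-hand side is nonnegative, so integrating and taking expectations yields

$$\mathbb E\max_{\lambda\in[0,1]}W(\lambda)\;\le\;1+m\int_0^1(1-\lambda)\,\mathbb E\,W(\lambda)\,d\lambda\;\le\;1+\frac m2.\tag{3}$$

Finally, let $D=U-L$ and suppose that $D\ge\sqrt{2\alpha L}+2\alpha$. Then $D(D-2\alpha)\ge2\alpha L$, which rearranges to $D^2\ge2\alpha U$. Also $0<D\le U$, so

$$\max_{\lambda\in[0,1]}W(\lambda)\;\ge\;W(D/U)=e^{D^2/(2U)}\;\ge\;e^{\alpha}.$$

By Eq. (3) and Markov's inequality, this has probability at most $(1+m/2)e^{-\alpha}$. $\square$

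The proof of Thm. 1 is now complete. Dekel makes two further uses of his bound, and both carry over. The first is choosing $k$ from the data. As in [4], we apply the theorem with $\delta/m$ to each $k\in\{0,\dots,m-1\}$, take a union bound, and output the hypothesis with the smallest guarantee.

The second is monitoring the guarantee during training. This calls for a maximal version of Lemma 1, which follows from the lemma itself (see Appendix A).

**Corollary 1.** *In the setting of Lemma 1, with probability at least $1-(1+m/2)e^{-\alpha}$, every $t\in\{1,\dots,m\}$ satisfies*

$$\sum_{i=1}^tU_i\;<\;\sum_{i=1}^tL_i+\sqrt{2C\alpha\sum_{i=1}^tL_i}+2C\alpha.\tag{4}$$

Taking $\alpha=\ln(m/\delta)$ recovers [4, Lemma 1], again with 2 in place of 7. Applying Jensen's inequality to each prefix then shows that Thm. 1 holds for all $t\le m$ simultaneously. Here $H_k^*$, $N$ and $\bar L$ are computed from the first $t$ rounds, and the term $\ln(m/\delta)$ is unchanged.

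## 4 Comparison and Conclusions

The proof in [4] relies on Freedman's inequality, whose own proof already requires an exponential supermartingale. It then adds conditional variances, a union bound over $m$ variance levels, an auxiliary lemma on quadratics and a chain of square-root estimates. Our proof keeps one exponential moment bound. It replaces the rest with Eq. (3) and the inequality $D(D-2\alpha)\ge2\alpha L$.

A more demanding comparison is with proofs that also start from $\mathbb E\,W(\lambda)\le1$ and continue with standard tools. A grid proof must design the grid, take a union bound, round the random maximizer to a grid point and control the rounding error. A mixture proof must choose a prior and then compute a Gaussian-type integral or bound it from below near a random peak. The integral in Eq. (3) can be read as a mixture, but it never has to be estimated from below, because the fundamental theorem of calculus compares it with the maximum. We can then substitute the exact maximizer, and there is no error term to track.

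Geometric grids and carefully chosen priors remain preferable when the goal is to replace $\ln m$ by a term of order $\ln\ln m$. The cutoff averaging theorem does not ask for this, and one derivative followed by Markov's inequality proves it in full.

# Technical Appendix

## A Proof of Corollary 1: All Prefixes at Once

We use the standard device of freezing a sequence at its first violation.

*Proof.* Let $I_i$ be the indicator that Eq. (4) holds for every $t$ with $1\le t<i$. Then $I_i$ is $\mathcal F_{i-1}$-measurable. Hence the variables $I_iL_i$ are adapted, lie in $[0,C]$, and have conditional means $I_iU_i$.

Suppose that Eq. (4) fails for some $t\le m$, and let $\tau$ be the first such $t$. Then $I_i=1$ exactly when $i\le\tau$, so

$$\sum_{i=1}^mI_iL_i=\sum_{i=1}^{\tau}L_i\qquad\text{and}\qquad\sum_{i=1}^mI_iU_i=\sum_{i=1}^{\tau}U_i .$$

The event in Lemma 1 therefore occurs for the sequence $(I_iL_i)_{i=1}^m$. By that lemma, its probability is at most $(1+m/2)e^{-\alpha}$. $\square$
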